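# Sampling Latent Position Model Posteriors from a Cold Start in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Smith bound the total variation distance between the posterior of a latent position model (LPM) on $n$ vertices and the stationary law of an approximate MCMC algorithm. Their bound assumes a good partition of the vertices and leaves the number of sweeps uncontrolled. It is informative only when each sweep costs order $n^2$. We prove a guarantee for the output of an algorithm that is given only the graph. It applies to planar LPMs with a decreasing, analytic and identifiable link, including the Gaussian link with all three parameters unknown. For a graph drawn from the model, the algorithm spends $\tilde O(n^2)$ time on preprocessing. It then produces *independent* posterior draws in $\tilde O(n)$ expected time each, with total variation error smaller than any power of $n$. Both costs are optimal up to logarithmic factors. The main idea is to record interior vertices in a moving frame and boundary vertices in a fixed one. This confines the slow directions of the posterior to about $\sqrt n$ coordinates, which we can afford to update much more often than the rest.

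## 1. Introduction

Latent position models [HRH02] explain a network by placing its vertices in a low-dimensional space, with nearby vertices more likely to be joined. We study the following version.

**Definition 1.1.** Let $\pi_\Omega$ be a prior on $\Omega\subset\mathbb R^2$, and let $\pi_\Theta$ be a prior on $\Theta=S\times H\subset\mathbb R\times\mathbb R^q$. For $\theta=(s,\eta)$, set
$$p_\theta(x,y)=F\big(e^{-2s}|x-y|^2;\eta\big).$$
The *latent position model* draws $\theta^*=(s^*,\eta^*)\sim\pi_\Theta$ and $Z_1,\dots,Z_n\sim\pi_\Omega$ independently. It then forms a graph $G$ on $[n]$ by including each pair $\{i,j\}$ independently with probability $p_{\theta^*}(Z_i,Z_j)$. The conditional law of $(Z,\theta^*)$ given $G$ is denoted by $\pi_G$.

Sampling from $\pi_G$ by MCMC raises three problems. A Metropolis-within-Gibbs sweep takes order $n^2$ operations. The log-posterior is not concave, so a suitable starting point must be found. Finally, the likelihood is constant along translations, rotations and joint rescalings of the positions and $e^s$, so local chains can move slowly in these directions. Earlier guarantees for LPMs address the first problem. We address all three.

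### 1.1. Asymptotics and Comparison to [LS26]

Li and Smith [LS26] partition the vertices into groups of latent diameter $b$ and expand the log-likelihood to order $\kappa$ within groups. Their main result (Theorem 6.14 and its corollary for random graphs) bounds the distance from $\pi_G$ to the stationary law of their chain by
$$e^{2R}-1+\epsilon_{\rm post},\qquad R\asymp n^2(B_gb)^{\kappa+1}.$$
Here $B_g$ is a constant and $\epsilon_{\rm post}$ is the posterior probability that the partition fails, which is assumed to be small. Their link is bounded below, so the edge set $E$ has size of order $n^2$.

| Method | Law that is controlled | Error | Cost |
|---|---|---|---|
| Metropolis-within-Gibbs | stationary | $0$ | $O(n^2)$ per sweep |
| [LS26], "fast" | stationary | as above | $O(\kappa^4\lvert E\rvert+\kappa^8nb^{-2})$ per sweep |
| [LS26], "faster" | stationary | as above, with $\kappa=1$ | $O(nb^{-2})$ per sweep |
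| Theorem 6.7 | **output** | $n^{-\omega(1)}$ | $\tilde O(n^2)$ once, then $\tilde O(n)$ **per independent draw** |

Up to logarithms, we obtain $n$ independent posterior draws, initialization included, for the price of one sweep of the "fast" algorithm. We assume no partition, warm start or mixing bound. Theorem 6.8 shows that the exponent $2$ is necessary even for one draw.

We ask more of the model than [LS26] does. The link must be decreasing and identifiable, $\Omega$ convex, and the priors smooth and positive. Like their corollary, our theorem concerns graphs drawn from the model. The Gaussian link and truncated Gaussian prior of their experiments are covered.

### 1.2. Related Work

The closest works are [LS26] and the grid approximation of [RMF24]. Other fast methods for LPMs include [RNHY12, SJS22]. We know of no published polynomial bound on the total cost of sampling $\pi_G$.

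For other models, [NW24] combines an initial estimator with local log-concavity, and [MR20] analyzes Langevin dynamics near an orbit of equally likely points. Our removal of a few non-concave directions by a Gaussian mixture follows [KLR22]. Our auxiliary frame is a form of parameter expansion [LW99] and partial non-centring [PRS07]. Its Jacobian is the Faddeev–Popov determinant familiar from gauge fixing.

Entropy contraction for the Gibbs sampler on log-concave targets is due to Ascolani, Lavenant and Zanella [ALZ24]. Power [Pow26] extended it to non-uniform scans. Lemma B.1 is a version of that extension, which we prove for completeness.

Our individual updates combine control variates, as in [CVB+19], with the Bernoulli factories of [GLR17, SG25]. Factories are used for sublinear-time Glauber updates in [AJK+21]. Sampling from noisy gradients is studied in [CCDR26, OW26]. Our preprocessing starts from spectral estimation of the edge probabilities [Cha15, Xu18] and classical multidimensional scaling.

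What is new here is the coordinate system of Section 3, the curvature bound it yields (Proposition 6.6), and the resulting end-to-end guarantee.

### 1.3. Guide to Paper

Section 2 fixes notation. Section 3 introduces the change of variables, Section 4 gives the update rules, and Section 5 assembles the algorithms. Section 6 states the assumptions and guarantees, and Section 7 concludes. Appendix A constructs the initial estimate, and Appendix B proves the guarantees.

## 2. Notation

### 2.1. Asymptotic and Cost Notation

The model is fixed and $n$ is large. Positive constants $c,C$ depend only on the model and may change from line to line. The notation $\tilde O$ hides powers of $\log n$. We use the scales
$$\ell=\lceil\log n\rceil,\qquad \epsilon=\ell^2/\sqrt n,\qquad r=\ell\epsilon,\qquad \delta=\ell r.$$
A quantity is *negligible* if it decays faster than every power of $n$, uniformly in all other variables. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

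As in [LS26], we count operations on real numbers. Each of the following has unit cost:

- reading an adjacency entry or drawing a standard random variable;
- evaluating an elementary function, $F$, its inverse in the first argument, a log-prior density, or a first derivative of one of these;
- projecting a point onto $\Omega$.

The algorithms may use finitely many constants determined by the model.

### 2.2. Graph and Likelihood Notation

Let $Y$ be the adjacency matrix of $G$. For $\tau\in(\mathbb R^2)^n$, the log-likelihood is
$$L_\theta(\tau)=\sum_{i<j}\Big[Y_{ij}\log p_\theta(\tau_i,\tau_j)+(1-Y_{ij})\log\big(1-p_\theta(\tau_i,\tau_j)\big)\Big].$$
Throughout, $\Omega$ is a convex body and $\Theta$ is a box; the full assumptions are in Section 6.1. We identify $\mathbb R^2$ with $\mathbb C$. After a translation, $\pi_\Omega$ has mean zero, so $0$ is an interior point of $\Omega$.

Let $\Gamma\subset\mathrm O(2)$ be the group of orthogonal maps preserving $\pi_\Omega$. It is either finite or all of $\mathrm O(2)$. In the first case put $\Gamma_n=\Gamma$. In the second, let $\Gamma_n$ be a dihedral group with $\lceil1/\epsilon\rceil$ rotations. The action $O(\tau,\theta)=((O\tau_i)_i,\theta)$ of $\Gamma$ preserves $\pi_G$.

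## 3. Main Change of Variables

Fix a point $(\hat\tau,\hat\theta)\in\Omega^n\times\Theta$, with $\hat\theta=(\hat s,\hat\eta)$, called the *anchor*. Define the subsets
$$\mathcal N(\rho)=\{\max_i|\tau_i-\hat\tau_i|\le\rho,\ |\theta-\hat\theta|\le\rho\},\qquad \mathcal D=\{|\tau-\hat\tau|\le|O\tau-\hat\tau|\text{ for all }O\in\Gamma_n\}$$
of $\Omega^n\times\Theta$. We will sample $\pi_G$ restricted to $\mathcal D$ and then apply a random element of $\Gamma_n$.

### 3.1. A Moving Frame for Interior Vertices

Split the vertices into *boundary* and *interior* vertices:
$$B=\{i:\operatorname{dist}(\hat\tau_i,\partial\Omega)\le\delta\},\qquad I=[n]\setminus B.$$
A *frame* is a pair $g=(a,u)\in\mathbb C^2$, with $a=a_1+\mathrm ia_2$, representing the similarity $z\mapsto e^az+u$. If $S$ is a single point, we fix $a_1=0$. Thus $g$ has $k\in\{3,4\}$ real coordinates.

The state of our chain is $x=(x_1,\dots,x_n,g,\eta)$. It determines a parameter $\theta=(\hat s+a_1,\eta)$, positions $\tau_i$, and positions $\xi_i$ relative to the frame:
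$$(\tau_i,\xi_i)=\begin{cases}(e^ax_i+u,\ x_i),&i\in I,\\ (x_i,\ e^{-a}(x_i-u)),&i\in B.\end{cases}\tag{3.1}$$
In both cases $\tau_i=e^a\xi_i+u$, so $L_\theta(\tau)=L_{(\hat s,\eta)}(\xi)$.

Let $\hat x=(\hat\tau,0,\hat\eta)$. The state space $\mathcal X$ consists of those $x$ whose real coordinates are all within $r$ of those of $\hat x$, with every $x_i\in\Omega$ and $\theta\in\Theta$. A *block* is either a vector $x_i$ or one real coordinate of $(g,\eta)$.

These coordinates have two useful properties. First, $\mathcal X$ is a product of convex sets, one per block, and yet $\tau\in\Omega^n$ everywhere on $\mathcal X$, because $r=o(\delta)$. Second, the frame enters the likelihood only through pairs that meet $B$.

### 3.2. The Potential

The three real variables $(a_2,u)$ are redundant. To fix their law, put $z_i=\hat\tau_i-|I|^{-1}\sum_{j\in I}\hat\tau_j$ and $\Sigma=\sum_{i\in I}|z_i|^2$, and define
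$$\gamma(x)=\sum_{i\in I}\Big(\xi_i-\hat\tau_i,\ \operatorname{Im}\big[\bar z_i(\xi_i-\hat\tau_i)\big]\Big)\in\mathbb R^3,\qquad J(x)=\frac1\Sigma\operatorname{Re}\sum_{i\in I}\bar z_i\xi_i.$$
Our potential is
$$U(x)=-L_{(\hat s,\eta)}(\xi)-\sum_i\log\pi_\Omega(\tau_i)-\log\pi_\Theta(\theta)-2(|I|-1)a_1+\tfrac12|\gamma|^2.\tag{3.2}$$
Lemma B.2 shows that $Je^{-U}$ is proportional to the density, in these coordinates, of a posterior draw paired with an independent standard Gaussian $\gamma$.

The function $U$ need not be convex. For $y\in\mathbb R^k$ and $K=n^2\delta^2$, we therefore set
$$U_y(x)=U(x)+\tfrac K2|g-y|^2,\qquad \mathcal Z(y)=\int_{\mathcal X}e^{-U_y},\qquad \mu_y=e^{-U_y}/\mathcal Z(y).$$
The law $\mu\propto e^{-U}$ on $\mathcal X$ is the mixture of the $\mu_y$ with weights proportional to $\mathcal Z(y)$. Moreover,
$$-\nabla\log\mathcal Z(y)=\mathbb E_{\mu_y}[K(y-g)].\tag{3.3}$$

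## 4. Update Rules and Complexity Estimates

### 4.1. Data to Keep

Give each block $\beta$ a weight $w_\beta$ and a selection probability $\alpha_\beta$:

| Block | $x_i$, $i\in I$ | $x_i$, $i\in B$ | coordinate of $g$ | coordinate of $\eta$ |
|---|---|---|---|---|
| $w_\beta$ | $n$ | $n$ | $n^2\delta$ | $n^2$ |
| $\alpha_\beta$ | $1/N$ | $1/(N\delta)$ | $1/(N\delta)$ | $1/N$ |

Here $N=|I|+q+(|B|+k)/\delta$. Write $\|h\|_w^2=\sum_\beta w_\beta|h_\beta|^2$. In this subsection we suppose that $|B|\asymp n\delta$, as will hold w.h.p. Then $N\asymp n$.

Expand $L$ and $|\gamma|^2$ as sums over pairs of vertices. This writes $U=\sum_eU_e$, where each term involves boundedly many blocks and has bounded second derivatives. Block $\beta$ appears in $n_\beta\le Cw_\beta$ terms. Hence
$$|\nabla^2U(x)[h,h]|\le C\|h\|_w^2.\tag{4.1}$$

We store the anchor, the lists $B$ and $I$, and the vector $\nabla U(\hat x)$. If $e$ is uniform among the terms involving $\beta$, then
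$$\nabla_\beta U(\hat x)+n_\beta\big(\nabla_\beta U_e(x)-\nabla_\beta U_e(\hat x)\big)\tag{4.2}$$
is an unbiased estimate of $\nabla_\beta U(x)$. It has $O(1)$ expected cost, and its norm is at most $|\nabla_\beta U(\hat x)|+Cw_\beta r$.

### 4.2. Update Rules

We turn such estimates into accurate draws. The first lemma combines the two-coin algorithm [GLR17] with the cascade of [SG25].

**Lemma 4.1.** *Suppose we can draw independent copies of a random variable $X$ with $|X|\le\Lambda$, where $\Lambda$ is known. Then a bit with odds $e^{\mathbb EX}$ can be generated with $O(1+\Lambda^2)$ expected draws and operations.*

*Proof.* Let $\Lambda\le1$. Generate a Poisson$(2)$ number of bits, each equal to $1$ with probability $(1+X)/2$ for a fresh $X$. All of them equal $1$ with probability $e^{\mathbb EX-1}\ge e^{-2}$. Now repeatedly choose, by a fair coin, between this experiment and one with success probability $e^{-1}$. Report which experiment gave the first success. The odds are $e^{\mathbb EX}$ and the expected cost is $O(1)$.

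If $\Lambda>1$, generate independent pairs of bits for $X/2$ until the two bits agree, and return their common value. This squares the odds. A pair agrees with probability at least $1/2$, so by Wald's identity each doubling of $\Lambda$ multiplies the expected cost by at most $4$, up to an additive constant. ∎

**Lemma 4.2.** *Let $\mathcal C\subset\mathbb R^d$, $d\le4$, be a convex body from which uniform points can be drawn at $O(1)$ expected cost. Let $\nu\propto e^{-V}$ on $\mathcal C$, with $V\in C^1$. Suppose an oracle gives independent unbiased estimates of $\nabla V$, of norm at most $M$. Then $\nu$ can be sampled with negligible total variation error, with the following expected number of oracle calls and operations:*

*(a) $\tilde O\big((1+M\operatorname{diam}\mathcal C)^{d+2}\big)$ in general;*

*(b) $\tilde O(1+M^2/w)$ if $d=1$, $V''\asymp w$ and $M^2/w\le n^2$.*

*The cost bound in (a) holds even if the oracle is biased.*

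*Proof.* Query the oracle at a uniform point of the segment $[v,v']$ and take the inner product with $v'-v$. This estimates $V(v')-V(v)$ without bias, and is bounded by $M|v'-v|$.

Consider independent proposals from a law $\nu_0$ with $f=d\nu/d\nu_0\le A$, accepted with odds $f(v')/f(v)$. This chain preserves $\nu$. Its kernel dominates $\nu/(2A)$, so $\lceil A\rceil\ell^2$ steps give negligible error. We start it from $\nu_0$ and make its decisions with Lemma 4.1.

(a) Take $\nu_0$ uniform and $\Lambda=1+M\operatorname{diam}\mathcal C$. Shrink $\mathcal C$ by the factor $1/\Lambda$ about a minimizer of $V$. Since $V$ is $M$-Lipschitz, $V\le\min V+1$ on the resulting set. We may therefore take $A=e\Lambda^d$. Each step costs $O(\Lambda^2)$.

(b) Rescale so that $w=1$. The interval then has length $O(M)$. By Hoeffding's inequality, averaging $O((1+M^2)\ell^2)$ calls gives $V'$ to within $1$, w.h.p.

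If the estimated inward derivative at an endpoint is some $m\ge0$, call that endpoint $v_0$. Otherwise, bisect according to the estimated sign of $V'$ until the interval has length at most $1$. This finds $v_0$ with $|V'(v_0)|\le C$, and we set $m=0$. In either case, with $t=|v-v_0|$,
$$ct^2-Ct\le V(v)-V(v_0)-(m+1)t\le C(t+t^2).$$
Take $\nu_0\propto e^{-(m+1)t}$ on $\mathcal C$. Since $\nu_0(t\le1)\ge1-e^{-1}$, we may take $A=O(1)$.

As $m\le M$, a step costs $O(1+(1+M)^2|v'-v|^2)$. Every state visited is one of $O(\ell^2)$ draws from $\nu_0$, so $\mathbb E|v'-v|^2=O(\ell^2)$ at each step. The bound follows. ∎

## 5. Algorithms

### 5.1. Preprocessing Algorithm

**Algorithm 1 (run once).**

1. Compute the anchor by Steps 1–5 of Appendix A.2.
2. Compute $B$, $I$, $(z_i)_{i\in I}$ and $\nabla U(\hat x)$.

### 5.2. Full Sampling Algorithm

**Algorithm 2 (draw from $\mu_y$, for $y\in[-2r,2r]^k$).**

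1. Draw $x$ uniformly from $\mathcal X$.
2. Repeat $n\ell^2$ times: choose a block $\beta$ with probability $\alpha_\beta$, and redraw it from its conditional law under $\mu_y$. Use Lemma 4.2(a) for a vertex and Lemma 4.2(b) for a scalar block. The oracle is (4.2) plus the gradient of $\frac K2|g-y|^2$.
3. Return $x$.

**Algorithm 3 (draw from $\pi_G$).**

1. Draw $y\in[-2r,2r]^k$ with density proportional to $\mathcal Z(y)$, using Lemma 4.2(a). Following (3.3), the oracle runs Algorithm 2 and returns $K(y-g)$.
2. Run Algorithm 2 at $y$ to get $x$. Compute $(\tau,\theta)$ from (3.1).
3. Accept with probability $\frac12J(x)\mathbf 1\{(\tau,\theta)\in\mathcal D\}$. On rejection, go back to step 1.
4. Return $O(\tau,\theta)$, with $O$ uniform in $\Gamma_n$.

Membership in $\mathcal D$ can be tested in $O(n)$ time from the $2\times2$ matrix $\sum_i\tau_i\hat\tau_i^{\mathsf T}$. The range of $x_i$ is the intersection of $\Omega$ with a square centred in $\Omega$. By convexity it fills a constant fraction of that square, so uniform points cost $O(1)$ by rejection.

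## 6. Theoretical Guarantees

### 6.1. Assumptions About the Latent Position Model

**Assumption 6.1.** The set $\Omega$ is compact and convex with nonempty interior. The set $S$ is a compact interval, possibly a single point. The set $H$ is a product of $q\ge0$ nondegenerate compact intervals. Both priors have strictly positive $C^2$ densities.

**Assumption 6.2.**

1. **Smooth and decreasing.** $F$ is real analytic on a neighbourhood of $[0,\infty)\times H$, with $0<F<1$ and $\partial_tF(t;\eta)<0$.
2. **Identifiable.** If $\lambda>0$ and $F(t;\eta)=F(\lambda t;\eta')$ for all $t\ge0$, then $\eta=\eta'$.
3. **Identifiable to first order.** For each $\eta\in H$, the functions $t\,\partial_tF,\ \partial_{\eta_1}F,\dots,\partial_{\eta_q}F$ of $t$ are linearly independent.

**Remark 6.3 (Satisfying the assumptions).** The Gaussian link of [LS26] is $F=\beta_0+\beta_1e^{-t/2}$, with $\sigma=e^s$. Take $H$ inside $\{\beta_0,\beta_1>0,\ \beta_0+\beta_1<1\}$. The values of $F$ at $0$ and $\infty$ give condition 2, and the linear independence of $1,e^{-t/2},te^{-t/2}$ gives condition 3. The logistic link $F=(1+e^{t-\eta})^{-1}$ also qualifies.

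### 6.2. Main Error and Running Time Bounds

Both assumptions are in force from now on. We first isolate what the sampler needs from the anchor. For a direction $h$ in the state space, let $\dot\xi$ be the derivative of $\xi$ along $h$.

**Definition 6.4.** Given constants $c,C$ and a negligible sequence, the anchor is *good* if:

- **(G1)** $1-\pi_G(\Gamma\mathcal N(C\epsilon))$ is at most that sequence;
- **(G2)** $cn\delta\le|B|\le Cn\delta$, and the empirical covariance of $(\hat\tau_i)_{i\in I}$ has eigenvalues at least $c$;
- **(G3)** $|\nabla_\beta U(\hat x)|\le Cw_\beta r$ for every block $\beta$;
- **(G4)** $\nabla^2U(x)[h,h]\ge c\big(n|\dot\xi|^2+n^2|h_\eta|^2\big)-Cr\|h\|_w^2$ for all $x\in\mathcal X$ and all $h$.

**Proposition 6.5.** *Algorithm 1 takes $\tilde O(n^2)$ time. If $G$ is drawn from the model, its anchor is good w.h.p., for a choice of constants and negligible sequence depending only on the model.*

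**Proposition 6.6.** *If the anchor is good, then for all $x\in\mathcal X$ and all $y,h$,*
$$\nabla^2U_y(x)[h,h]\ge\frac cN\sum_\beta\frac{w_\beta}{\alpha_\beta}|h_\beta|^2.\tag{6.1}$$
*Algorithm 2 then samples $\mu_y$ with negligible total variation error in $\tilde O(n)$ expected time.*

**Theorem 6.7.** *Under Assumptions 6.1 and 6.2, there is a sequence $\mathrm{err}_n$, decaying faster than every power of $n$, with the following property. Draw $G$ from the model and run Algorithm 1, which takes $\tilde O(n^2)$ time. Let $\hat\pi_G$ be the law of the output of Algorithm 3, given $G$ and the anchor. With probability at least $1-\mathrm{err}_n$,*
$$\|\hat\pi_G-\pi_G\|_{TV}\le\mathrm{err}_n$$
*and each call to Algorithm 3 takes $\tilde O(n)$ expected time. Given $G$ and the anchor, the calls are independent.*

Writing down a draw takes $\Omega(n)$ time. The preprocessing cost is also nearly optimal.

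**Theorem 6.8.** *Let $G$ be drawn from the model. Suppose a randomized algorithm reads entries of $Y$ adaptively, and its output law $\tilde\pi_G$ satisfies $\mathbb E\|\tilde\pi_G-\pi_G\|_{TV}\le1/2$. Then it reads at least $cn^2/\log^4n$ entries in expectation.*

The proofs are in Appendix B.

**Remark 6.9 (Fixed parameters).** Theorem 6.7 also holds when $G$ is generated from any fixed $\theta_0\in\Theta$. Indeed, $|L_\theta-L_{\theta_0}|\le C$ when $|\theta-\theta_0|\le n^{-2}$. Hence $\mathbb P_{\theta_0}(G)\le Cn^{2(q+1)}\mathbb P(G)$ for every graph, and negligible events remain negligible.

**Remark 6.10 (The partition assumption).** Group the vertices according to which square of a grid of mesh $\epsilon$ contains $\hat\tau_i$. By (G1), this partition satisfies Assumption 6.8 of [LS26] w.h.p., with $b=C\epsilon$ and negligible $\epsilon_{\rm post}$.

## 7. Conclusions

For the models considered here, posterior sampling costs no more than reading the graph and writing the draws, up to logarithmic factors. The result is asymptotic. The powers of $\log n$ in our proof are large, and we do not claim that the algorithm is practical as written. Sparse graphs, misspecified models and non-monotone links remain open.

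## Appendix A. Anchor Construction

For all $i,j\in[n]$, let $D_{ij}=e^{-2s^*}|Z_i-Z_j|^2$ and $P_{ij}=F(D_{ij};\eta^*)$. Let $\Pi_0=\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/n$, and let $X=e^{-s^*}\Pi_0Z$, viewed as an $n\times2$ matrix. Then $-\frac12\Pi_0D\Pi_0=XX^{\mathsf T}$.

By Hoeffding's inequality, each fixed empirical moment of $Z$ is w.h.p. within $\epsilon$ of its mean. In particular, both singular values of $X$ are of order $\sqrt n$. We also use that an $n\times n$ matrix with independent, centred, uniformly bounded entries has norm at most $C\sqrt n$ w.h.p. [Ver18, Theorem 4.4.5]. For matrices indexed by pairs of vertices, we apply this to the two triangular halves.

### A.1. Preliminary Results

**Lemma A.1.** *Let $\mathcal C$ be $\Omega$ or $H$, and let $v^*\in\mathcal C$. Suppose that*
$$c|v-v^*|-C\epsilon\le\Phi(v)\le C|v-v^*|+C\epsilon\qquad(v\in\mathcal C).$$
*Then $\tilde O(1)$ evaluations of $\Phi$ locate $v^*$ to within $O(\epsilon)$.*

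*Proof.* Put $\rho_j=2^{-j}\operatorname{diam}\mathcal C$ and start from any $v_0\in\mathcal C$. Let $v_{j+1}$ minimize $\Phi$ over a $(\rho_j/\ell)$-net of the points of $\mathcal C$ within $\rho_j$ of $v_j$. Projecting a grid onto $\mathcal C$ gives such a net of size $\tilde O(1)$.

If $|v_j-v^*|\le\rho_j$, then $|v_{j+1}-v^*|\le C'(\rho_j/\ell+\epsilon)$. This is at most $\rho_{j+1}$ as long as $\rho_j\ge4C'\epsilon$. So one of the first $2\ell$ iterates is within $O(\epsilon)$ of $v^*$. Return the iterate with the smallest value of $\Phi$. ∎

The next lemma is the standard randomized power method [HMT11].

**Lemma A.2.** *Let $A$ be a symmetric $n\times n$ matrix with $(R+1)$th singular value $\sigma$, where $R\le\ell^3$. In $\tilde O(n^2)$ time one can find an orthogonal projection $\Pi$ of rank at most $R$ such that $\|A-\Pi A\|\le4\sigma$ w.h.p.*

*Proof.* Let $\Xi$ be an $n\times R$ standard Gaussian matrix and $m=\ell^2$. Project onto the range of $A^m\Xi$. In an eigenbasis, let the subscript $1$ denote the $R$ leading coordinates and $2$ the rest. The rows of $\Xi_1^{-1}$ have norms distributed as $1/|N(0,1)|$, so $\|\Xi_2\Xi_1^{-1}\|\le e^m$ w.h.p.

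A unit vector $v$ with $\Pi v=0$ satisfies $v_1^{\mathsf T}A_1^m=-v_2^{\mathsf T}A_2^m\Xi_2\Xi_1^{-1}$. By Jensen's inequality,
$$|Av|\le|A^mv|^{1/m}\le(1+e^m)^{1/m}\sigma\le4\sigma.\qquad∎$$

We identify $\eta^*$ by requiring the implied distances to be planar. For six numbers $d=(d_{jk})_{0\le j<k\le3}$, extended symmetrically with $d_{jj}=0$, put
$$\mathrm{CM}(d)=\det(d_{0j}+d_{0k}-d_{jk})_{j,k=1}^3.$$
This Cayley–Menger determinant vanishes on the squared distances of any four points in the plane. If $d_{01}=d_{23}=d_1$, $d_{02}=d_{13}=d_2$ and $d_{03}=d_{12}=d_3$, direct expansion gives
$$\mathrm{CM}(d)=4(d_1+d_2-d_3)(d_1+d_3-d_2)(d_2+d_3-d_1).\tag{A.1}$$

Let $t_{\max}=\max_{s\in S}e^{-2s}(\operatorname{diam}\Omega)^2$. Extend $F(\cdot;\eta)$ from $[0,t_{\max}]$ to $\mathbb R$ along its tangent lines, and let $\Psi(\cdot;\eta)$ be the inverse of the extension. The function $\Psi$ is jointly $C^1$. For $\mathbf z\in\Omega^4$, define
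$$\Delta_\eta(\mathbf z)=\mathrm{CM}\Big(\big(\Psi(p_{\theta^*}(\mathbf z_j,\mathbf z_k);\eta)\big)_{j<k}\Big),$$
so that $\Delta_{\eta^*}\equiv0$.

Let $\mathcal Q$ consist of the $n^2$ quadruples $(i,i+j,i+2j,i+3j)$ modulo $n$. Each pair of vertices occurs in boundedly many of them, and only $O(n)$ have a repeated entry. Write $\|f\|_{\mathcal Q}$ for the root mean square of $f(Z_{i_0},\dots,Z_{i_3})$ over $\mathcal Q$.

**Lemma A.3.** *W.h.p., for all $\eta\in H$ and $\omega\in\mathbb R^q$,*
$$\|\Delta_\eta\|_{\mathcal Q}\ge c|\eta-\eta^*|,\qquad \|\omega\cdot\nabla_\eta\Delta_{\eta^*}\|_{\mathcal Q}\ge c|\omega|.$$

*Proof.* Suppose first that $\Delta_\eta\equiv0$ on $\Omega^4$. The function $\phi(t)=\Psi(F(t;\eta^*);\eta)$ is continuous and strictly increasing. Applying (A.1) to four coincident points gives $\phi(0)=0$.

Next apply (A.1) to a small rectangle with squared sides $t,t'>0$. The last two factors are positive, so $\phi(t+t')=\phi(t)+\phi(t')$. Thus $\phi(t)=\lambda t$ near $0$, with $\lambda>0$. This means that $F(t;\eta^*)=F(\lambda t;\eta)$ near $0$, and hence for all $t\ge0$ by analyticity. Assumption 6.2(2) gives $\eta=\eta^*$.

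Now suppose that $\omega\cdot\nabla_\eta\Delta_{\eta^*}\equiv0$. The derivative of $\phi$ with respect to $\eta$ at $\eta^*$, in direction $\omega$, is
$$\chi_\omega(t)=-\,\omega\cdot\nabla_\eta F(t;\eta^*)\big/\partial_tF(t;\eta^*).\tag{A.2}$$
Differentiating (A.1) on the same rectangles gives $16tt'\big(\chi_\omega(t)+\chi_\omega(t')-\chi_\omega(t+t')\big)=0$. So $\chi_\omega$ is linear near $0$. Analyticity and Assumption 6.2(3) give $\omega=0$.

Finally, consider the functions
$$\int_0^1\omega\cdot\nabla_\eta\Delta_{\eta^*+t\rho\omega}\,dt,\qquad\theta^*\in\Theta,\quad|\omega|=1,\quad\rho\ge0,\quad\eta^*+\rho\omega\in H.$$
They equal $\Delta_{\eta^*+\rho\omega}/\rho$ for $\rho>0$ and $\omega\cdot\nabla_\eta\Delta_{\eta^*}$ for $\rho=0$. They form a compact subset of $C(\Omega^4)$ that does not contain $0$, so their $L^2(\pi_\Omega^{\otimes4})$ norms are bounded below.

For each fixed $f$ in this set, $\|f\|_{\mathcal Q}^2$ has mean $\|f\|_{L^2}^2+O(1/n)$, and changing one $Z_i$ changes it by $O(1/n)$. McDiarmid's inequality, applied on a finite net in the uniform norm, completes the proof. ∎

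### A.2. The Construction

**Lemma A.4.** *In $\tilde O(n^2)$ time one can compute an anchor such that, w.h.p., $(Z,\theta^*)\in\Gamma\mathcal N(C\epsilon)$.*

*Proof.* Each of the following steps takes $\tilde O(n^2)$ time, and each estimate holds w.h.p. If a step is undefined, we return an arbitrary anchor.

**Step 1: edge probabilities.** By analyticity and compactness, $p_\theta(x,y)$ has a bounded holomorphic extension to a complex neighbourhood of $\Omega^2\times\Theta$. Cut $\Omega$ into a bounded number of small cells, and expand in $x$ to order $C\ell$ on each. This gives a matrix $P'$ of rank $O(\ell^2)$ whose entries are within $1/n$ of those of $P$. In particular, $\|Y-P'\|\le C\sqrt n$.

Apply Lemma A.2 to $Y$ with $R=\ell^3$. The matrix $\Pi Y-P'$ has norm at most $C\sqrt n$ and rank at most $2\ell^3$. Symmetrizing $\Pi Y$ and clipping its entries to $[0,1]$ therefore gives $\hat P$ with $\|\hat P-P\|_F\le Cn\epsilon$.

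**Step 2: the parameter $\eta$.** Define $\Phi(\eta)$ in the same way as $\|\Delta_\eta\|_{\mathcal Q}$, with $\hat P$ in place of $P$. Each pair is used boundedly often, so $|\Phi(\eta)-\|\Delta_\eta\|_{\mathcal Q}|\le C\epsilon$. Also $\|\Delta_\eta\|_{\mathcal Q}\le C|\eta-\eta^*|$. Lemmas A.3 and A.1 give $\hat\eta$ with $|\hat\eta-\eta^*|\le C\epsilon$.

**Step 3: the shape.** Put $\hat D_{ij}=\Psi(\hat P_{ij};\hat\eta)$ and $A=-\frac12\Pi_0\hat D\Pi_0$. Then $\|A-XX^{\mathsf T}\|_F\le Cn\epsilon$.

Apply Lemma A.2 to $A$ with $R=2$. The matrix $\Pi A\Pi-XX^{\mathsf T}$ has norm at most $Cn\epsilon$ and rank at most $4$. By Weyl's inequality, $\Pi A\Pi$ has two positive eigenvalues, so it equals $\hat X\hat X^{\mathsf T}$ for an $n\times2$ matrix $\hat X$. Lemma 5.4 of [TBS+16] states that
$$\min_{O\in\mathrm O(2)}\|\hat X-XO\|_F^2\le\frac{\|\hat X\hat X^{\mathsf T}-XX^{\mathsf T}\|_F^2}{2(\sqrt2-1)\,\sigma_2(X)^2}.$$
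The right side is at most $Cn\epsilon^2$.

**Step 4: scale and orientation.** Let $\hat s$ be the projection onto $S$ of $\frac12\log\big(n\,\mathbb E|Z_1|^2/\|\hat X\|_F^2\big)$. Then $|\hat s-s^*|\le C\epsilon$. Project the rows of $e^{\hat s}\hat X$ onto a fixed disc that is centred at $0$ and contains $\Omega$. The resulting configuration $X'$ satisfies $|X'-O_1Z|\le C\sqrt n\,\epsilon$ for some $O_1\in\mathrm O(2)$.

Let $\mathcal M(\nu)$ list the moment tensors of a law $\nu$ up to order $d_0$. As $d_0$ grows, the stabilizers of $\mathcal M(\pi_\Omega)$ in $\mathrm O(2)$ decrease to $\Gamma$. A closed subgroup of $\mathrm O(2)$ is finite or contains all rotations, so the stabilizer equals $\Gamma$ for some $d_0$, which we fix. Then
$$|\mathcal M(O\pi_\Omega)-\mathcal M(\pi_\Omega)|\ge c\operatorname{dist}(O,\Gamma).$$
This is trivial if $\Gamma=\mathrm O(2)$. Otherwise $O\mapsto\mathcal M(O\pi_\Omega)$ has nonzero derivative, since a zero derivative would make $\mathcal M(\pi_\Omega)$ rotation invariant. The inequality then follows by compactness.

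Choose $\hat O$ from an $\epsilon$-net of $\mathrm O(2)$ to minimize the distance from the empirical moments of $\hat OX'$ to $\mathcal M(\pi_\Omega)$. For every $O$, the moments of $OX'$ are within $C\epsilon$ of $\mathcal M(OO_1\pi_\Omega)$. Hence $\operatorname{dist}(\hat OO_1,\Gamma)\le C\epsilon$. Projecting the points of $\hat OX'$ onto $\Omega$ gives $\tilde\tau$ with
$$|\tilde\tau-Z'|\le C\sqrt n\,\epsilon,\qquad\text{where }Z'=O_*Z\text{ for some }O_*\in\Gamma.$$

**Step 5: individual positions.** For $v\in\Omega$, put
$$\Phi_i(v)=\Big|\frac1n\sum_j\big(Y_{ij}-p_{\hat\theta}(v,\tilde\tau_j)\big)(1,\tilde\tau_j)\Big|,\qquad m_i(v)=\frac1n\sum_j\big(P_{ij}-p_{\theta^*}(v,Z_j')\big)(1,Z_j').$$
Hoeffding's inequality gives $|\sum_j(Y_{ij}-P_{ij})(1,Z_j)|\le C\ell\sqrt n$ for all $i$. This norm is unchanged when $Z$ is replaced by $Z'$. Together with Steps 2 and 4, it gives $|\Phi_i(v)-|m_i(v)||\le C\epsilon$ for all $i$ and $v$.

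Clearly $|m_i(v)|\le C|v-Z_i'|$. For the reverse bound, let $\psi(z)=|v-z|^2-|Z_i'-z|^2$. This function is affine, with gradient $2(Z_i'-v)$ and coefficients of size $O(|v-Z_i'|)$. Since $\partial_tF\le-c$ on the relevant range, pairing $m_i(v)$ with these coefficients gives
$$C|v-Z_i'|\,|m_i(v)|\ge\frac cn\sum_j\psi(Z_j')^2\ge c|v-Z_i'|^2.$$
Lemma A.1 now yields $\hat\tau_i$ within $C\epsilon$ of $Z_i'$, in $\tilde O(n)$ time per vertex. ∎

## Appendix B. Proofs of the Guarantees

### B.1. Preliminary Results

The proof of the first lemma is the triangular transport argument of [ALZ24], with unequal selection probabilities as in [Pow26].

**Lemma B.1.** *Let $\nu\propto e^{-V}$ on a product of convex bodies, with $V\in C^2$. Suppose that $\nabla^2V[h,h]\le M_\beta|h_\beta|^2$ whenever $h$ is supported on block $\beta$. Suppose also that, for some $\lambda>0$ and all $h$,*
$$\nabla^2V[h,h]\ge\lambda\sum_\beta M_\beta|h_\beta|^2/\alpha_\beta.$$
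*Run the Gibbs sampler with selection probabilities $\alpha_\beta$ from the uniform law. After $m$ steps, its relative entropy with respect to $\nu$ is at most $(1-\lambda)^m(\max V-\min V)$.*

*Proof.* The bound holds for $m=0$. Gibbs updates preserve continuity and positivity of densities, so it suffices to prove contraction for one step from such a density $f$.

Order the real coordinates block by block, and let $T$ be the Knothe–Rosenblatt map from $f$ to $\nu$. Its component $T_j$ depends only on $x_1,\dots,x_j$. In the interior of the domain it is increasing and $C^1$ in $x_j$, and
$$f(x)=\nu(Tx)\prod_j\partial_jT_j(x).\tag{B.1}$$
Each $\partial_jT_j$ is a ratio of conditional densities. Its logarithm is integrable, because all marginals of $f$ and $\nu$ are bounded densities on bounded sets.

Put $d=Tx-x$ and $t_\beta=\lambda/\alpha_\beta$. The hypotheses force $t_\beta\le1$. Let $T^\beta$ add $t_\beta d_\beta$ to block $\beta$ and leave the other blocks fixed. It is a triangular map of the domain into itself, with Jacobian $\prod_{j\in\beta}(1-t_\beta+t_\beta\partial_jT_j)$.

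Let $f_\beta$ be the law after a Gibbs update of block $\beta$. It minimizes $\mathrm{KL}(\cdot\,|\nu)$ among laws that agree with $f$ outside $\beta$, and the image of $f$ under $T^\beta$ is such a law. The upper Hessian bound and the concavity of the logarithm give
$$\mathrm{KL}(f_\beta|\nu)-\mathrm{KL}(f|\nu)\le\mathbb E_f\Big[t_\beta\nabla_\beta V\cdot d_\beta+\tfrac12t_\beta^2M_\beta|d_\beta|^2-t_\beta\sum_{j\in\beta}\log\partial_jT_j\Big].$$
Multiply by $\alpha_\beta$ and sum. By the lower Hessian bound and (B.1), the result is at most
$$\lambda\,\mathbb E_f\Big[V(Tx)-V(x)-\sum_j\log\partial_jT_j\Big]=-\lambda\,\mathrm{KL}(f|\nu).$$
Convexity of relative entropy completes the proof. ∎

**Lemma B.2.** *Suppose the anchor is good, and apply steps 3–4 of Algorithm 3 to $x\sim\mu$. The acceptance probability is at least $c/\ell$. Given acceptance, the output is at negligible total variation distance from $\pi_G$.*

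*Proof.* Let $\mathcal T(x)=(\tau,\theta,\gamma)$ and $W=\sum_{i\in I}\bar z_i\tau_i$. Since $\sum_Iz_i=0$ and $\sum_I\bar z_i\hat\tau_i=\Sigma$,
$$\gamma=\Big(e^{-a}\sum_{i\in I}(\tau_i-u)-\sum_{i\in I}\hat\tau_i,\ \ \operatorname{Im}(e^{-a}W)\Big).\tag{B.2}$$
By (G2), $\Sigma\asymp n$. Hence $W=\Sigma(1+O(\rho))$ on $\mathcal N(\rho)$, and $J=1+O(r)$ on $\mathcal X$.

*The map $\mathcal T$ is injective.* The parameter $\theta$ determines $a_1$ and $\eta$. The last coordinate of (B.2) is $e^{-a_1}|W|\sin(\arg W-a_2)$, which is strictly monotone in $a_2\in[-r,r]$, so it determines $a_2$. The remaining coordinates determine $u$, and (3.1) then determines $x$.

If $(\tau,\theta)\in\mathcal N(C_1\epsilon)$ and $|\gamma|\le\ell$, solving in the same order gives $g=O(\epsilon)$ and $x_i=\hat\tau_i+O(\epsilon)$. Since $\epsilon=o(r)$, for any fixed $C_1$ and large $n$ we have
$$\mathcal N(C_1\epsilon)\times\{|\gamma|\le\ell\}\ \subset\ \mathcal T(\mathcal X)\ \subset\ \mathcal N(Cr)\times\mathbb R^3.\tag{B.3}$$

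*The Jacobian.* Replacing $(x_i)_{i\in I}$ by $(\tau_i)_{i\in I}$ contributes $e^{2|I|a_1}$. Replacing $(u,a_2)$ by $\gamma$, with $(\tau,\theta)$ fixed, contributes
$$|I|^2e^{-2a_1}\operatorname{Re}(e^{-a}W)=|I|^2e^{-2a_1}\Sigma J.$$
Let $\bar\pi=\pi_G\otimes N(0,\mathrm{Id}_3)$. By (3.2), $\mathcal T$ maps the law proportional to $Je^{-U}$ to $\bar\pi(\cdot\mid\mathcal T(\mathcal X))$. An accepted draw therefore has law $\bar\pi(\cdot\mid\mathcal T(\mathcal X)\cap\mathcal D)$, and the acceptance probability is at least $\frac14\bar\pi(\mathcal D\mid\mathcal T(\mathcal X))$.

*Symmetries.* By (G2), the points $O\hat\tau$, $O\in\Gamma_n$, are distinct. The sets $O\mathcal D$ are their Voronoi cells. They partition the space up to null sets, and each has posterior mass $1/|\Gamma_n|\ge1/n$.

Suppose that $(\tau,\theta)\in\mathcal N(\rho)$ and $O(\tau,\theta)\in\mathcal D$, with $O\in\Gamma_n$. Then $|O\tau-\hat\tau|\le|\tau-\hat\tau|\le\sqrt n\rho$, so $|O\hat\tau-\hat\tau|\le2\sqrt n\rho$. By (G2),
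$$\|O-\mathrm{Id}\|\le C\rho.\tag{B.4}$$
Since $\Gamma\mathcal N(C\epsilon)\subset\Gamma_n\mathcal N(C'\epsilon)$, it follows that $\mathcal D\cap\Gamma\mathcal N(C\epsilon)\subset\mathcal N(C_1\epsilon)$ for some $C_1$. By (G1) and (B.3), $\bar\pi(\mathcal D\setminus\mathcal T(\mathcal X))$ is negligible. The law of an accepted $(\tau,\theta)$ is thus negligibly far from $\pi_G(\cdot\mid\mathcal D)$, and step 4 turns the latter law into $\pi_G$.

Finally, (B.4) shows that $\mathcal N(Cr)$ meets only $O(\ell)$ of the cells. Hence $\bar\pi(\mathcal T(\mathcal X))\le C\ell/|\Gamma_n|$, which gives the acceptance bound. ∎

### B.2. Proof of Proposition 6.5

The running time follows from Lemma A.4, since $\nabla U(\hat x)$ costs $O(n^2)$.

**(G1).** Given $G$ and the anchor, $(Z,\theta^*)$ has law $\pi_G$. By Lemma A.4, $1-\pi_G(\Gamma\mathcal N(C\epsilon))$ has negligible expectation. Markov's inequality gives (G1) w.h.p.

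**(G2).** For small $t$, the points of $\Omega$ within $t$ of $\partial\Omega$ form a $\Gamma$-invariant set of prior mass $\asymp t$. Chernoff bounds at $t=\delta/2$ and $t=2\delta$, together with Lemma A.4, give $|B|\asymp n\delta$. Deleting $o(n)$ points from $Z'$ and moving the rest by $O(\epsilon)$ changes the empirical covariance by $o(1)$.

**Derivatives at the truth.** Differentiate $L$ at $(Z,\theta^*)$ along a direction $v$ in the positions and $\omega$ in $\eta$, holding $s$ fixed. With $\zeta_{ij}=\operatorname{logit}P_{ij}$,
$$\dot L=\sum_{i<j}(Y_{ij}-P_{ij})\dot\zeta_{ij},\qquad-\ddot L=\sum_{i<j}\frac{\dot P_{ij}^2}{P_{ij}(1-P_{ij})}-\sum_{i<j}(Y_{ij}-P_{ij})\ddot\zeta_{ij}.$$
Condition on $(Z,\theta^*)$. Hoeffding's inequality gives $|\nabla_iL|\le C\ell\sqrt n$ for all $i$ and $|\nabla_\eta L|\le C\ell n$, w.h.p.

Each $\ddot\zeta_{ij}$ is a quadratic form in $(v_i,v_j,\omega)$ with bounded coefficients. In the last sum above, the terms bilinear in $(v_i,v_j)$ are controlled by the $C\sqrt n$ bound on random matrices. All other terms can be grouped into row sums, each at most $C\ell\sqrt n$ by Hoeffding's inequality. So w.h.p., for all $(v,\omega)$, that sum has absolute value at most
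$$C\ell\sqrt n\,(|v|^2+n|\omega|^2)\le Cr\,(n|v|^2+n^2|\omega|^2).$$

We next bound $\mathcal E=\sum_{i<j}\dot P_{ij}^2$ from below. By (A.2),
$$\dot P_{ij}=\partial_tF(D_{ij};\eta^*)\,\big(\dot D_{ij}-\chi_\omega(D_{ij})\big).$$
On any quadruple, $\nabla\mathrm{CM}\cdot\dot D=0$, because the points remain in the plane. Therefore
$$\omega\cdot\nabla_\eta\Delta_{\eta^*}=\nabla\mathrm{CM}\cdot\big(\chi_\omega(D)-\dot D\big).$$
Square this and sum over $\mathcal Q$, treating separately the $O(n)$ quadruples with a repeated entry. Lemma A.3 gives $cn^2|\omega|^2\le C\mathcal E+Cn|\omega|^2$. Thus $n^2|\omega|^2\le C\mathcal E$, and consequently $\|\dot D\|_F^2\le C\mathcal E$.

Let $\mathcal R(Z)=\{(u+\mathrm itZ_j)_j:u\in\mathbb C,\ t\in\mathbb R\}$ be the space of infinitesimal rigid motions. These do not affect $\dot D$. Let $V$ be the component of $v$ orthogonal to $\mathcal R(Z)$, written as an $n\times2$ matrix. Its columns sum to zero and $X^{\mathsf T}V$ is symmetric. Hence $-\frac12\Pi_0\dot D\Pi_0=e^{-s^*}(XV^{\mathsf T}+VX^{\mathsf T})$, and
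$$\|XV^{\mathsf T}+VX^{\mathsf T}\|_F^2=2\|XV^{\mathsf T}\|_F^2+2\|X^{\mathsf T}V\|_F^2\ge cn\|V\|_F^2.$$
We conclude that $\mathcal E\ge c\big(n\operatorname{dist}(v,\mathcal R(Z))^2+n^2|\omega|^2\big)$.

**Derivatives near the truth.** By orthogonal invariance, the same estimates hold at $(Z',\theta^*)$. For $x\in\mathcal X$, every coordinate of $(\xi,\hat s,\eta)$ is within $Cr$ of the corresponding coordinate of $(Z',\theta^*)$. Each summand of $L$ has bounded derivatives up to order three. So at $(\xi,\hat s,\eta)$ we have
$$|\nabla_iL|\le Cnr,\qquad|\nabla_\eta L|\le Cn^2r,\tag{B.5}$$
$$-\ddot L\ge c\big(n\operatorname{dist}(v,\mathcal R(Z'))^2+n^2|\omega|^2\big)-Cr\big(n|v|^2+n^2|\omega|^2\big).\tag{B.6}$$

**(G3).** Since $\gamma(\hat x)=0$, (B.5) gives the claim for vertices and for $\eta$. For the frame it gives $|\nabla_gU(\hat x)|\le C|B|nr+Cn\le Cn^2\delta r$.

**(G4).** Take $v=\dot\xi$ and $\omega=h_\eta$. For $i\in I$, we have $\dot\xi_i=h_i$ and $\ddot\xi_i=0$. For $i\in B$,
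$$\dot\xi_i=e^{-a}(h_i-h_u)-h_a\xi_i,\qquad|\ddot\xi_i|\le C(|h_i|^2+|h_g|^2).\tag{B.7}$$
By (G2), (B.5) and (B.7), each of the following is at most $Cr\|h\|_w^2$ in absolute value:

- the last term in (B.6);
- the chain-rule term $\sum_{i\in B}\nabla_iL\cdot\ddot\xi_i$;
- the second derivative of the log-priors, which is $O\big(\sum_i|h_i|^2+n|h_g|^2+|h_\eta|^2\big)$.

The term $\frac12|\gamma|^2$ contributes $|\dot\gamma(v)|^2$, where $\dot\gamma(v)=\sum_I(v_i,\operatorname{Im}\bar z_iv_i)$. It remains to show that
$$n\operatorname{dist}(v,\mathcal R(Z'))^2+|\dot\gamma(v)|^2\ge cn|v|^2.$$
Write $v=v'+v''$, with $v'=(u+\mathrm itZ_j')_j$ and $v''\perp\mathcal R(Z')$. Then
$$\dot\gamma(v')=\big(|I|u+O(nt),\ t\Sigma(1+O(\epsilon))\big),$$
so $|\dot\gamma(v')|\ge cn(|u|+|t|)\ge c\sqrt n|v'|$. Also $|\dot\gamma(v'')|\le C\sqrt n|v''|$. Hence $\sqrt n|v|\le C\big(|\dot\gamma(v)|+\sqrt n|v''|\big)$, as required. ∎

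### B.3. Proof of Proposition 6.6

By the table in Section 4.1,
$$Q(h):=\frac1N\sum_\beta\frac{w_\beta}{\alpha_\beta}|h_\beta|^2=n\sum_{i\in I}|h_i|^2+n^2|h_\eta|^2+n\delta\sum_{i\in B}|h_i|^2+K|h_g|^2.$$
For $i\in B$, (B.7) gives $|h_i|^2\le C(|\dot\xi_i|^2+|h_g|^2)$. Since $n\delta|B|\le CK$,
$$Q(h)\le C\big(n|\dot\xi|^2+n^2|h_\eta|^2+K|h_g|^2\big).$$
Also $r\|h\|_w^2\le(r/\delta)Q(h)=Q(h)/\ell$. Thus (G4) gives $\nabla^2U_y[h,h]\ge(c-C/\ell)Q(h)$, which proves (6.1).

By (4.1) and $K\le n^2\delta$, Lemma B.1 applies with $M_\beta=Cw_\beta$ and $\lambda=c/n$. The oscillation of $U_y$ is $O(n^2)$. By Pinsker's inequality, $n\ell^2$ exact Gibbs updates therefore leave negligible error. Replacing each of them by the update of Lemma 4.2 adds negligible error.

It remains to check the hypotheses and costs in that lemma. By (G3), the oracle is bounded by $M=Cw_\beta r$. For a vertex, $M\operatorname{diam}\mathcal C\le Cnr^2=\tilde O(1)$.

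For a scalar block we need $\partial_\beta^2U_y\asymp w_\beta$. The upper bound follows from (4.1). The lower bound is immediate from (G4) for a coordinate of $\eta$. For a coordinate of $g$, note that $|\xi_i|\ge c$ for $i\in B$, because $0$ is interior to $\Omega$. By (B.7), $n|\dot\xi|^2\ge cn|B|h_\beta^2\ge cw_\beta h_\beta^2$, and (G4) applies again. Finally, $M^2/w_\beta=\tilde O(w_\beta/n)$.

Every block update thus has expected cost $\tilde O(w_\beta/n)$. Since $\sum_\beta\alpha_\beta w_\beta/n=O(1)$, the total expected cost is $\tilde O(n)$. ∎

### B.4. Proof of Theorem 6.7

By Proposition 6.5, we may assume that the anchor is good. Suppose first that Algorithm 2 is exact. The oracle in step 1 of Algorithm 3 is then unbiased by (3.3). It is bounded by $CKr$, on a cube of diameter $O(r)$. Since $Kr^2=\ell^{14}$, Lemma 4.2(a) uses $\tilde O(1)$ calls in expectation.

On $\mathcal X$ we have $g\in[-r,r]^k$. Restricting $y$ to $[-2r,2r]^k$ therefore removes at most $2ke^{-Kr^2/2}$ of the mass of the mixture. Steps 1–2 thus sample $\mu$ with negligible error.

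Now use the actual Algorithm 2. The oracle obeys the same bound, so the expected number of calls is still $\tilde O(1)$. Couple the calls one at a time with exact ones. By Proposition 6.6, steps 1–2 still sample $\mu$ with negligible error, and they take $\tilde O(n)$ expected time.

By Lemma B.2, step 3 accepts with probability at least $c/\ell$. So there are $O(\ell)$ attempts in expectation, and conditioning on acceptance multiplies the error by $O(\ell)$. The same lemma shows that the output is negligibly far from $\pi_G$. Different calls use fresh randomness and share only $G$ and the output of Algorithm 1, so they are conditionally independent. ∎

### B.5. Proof of Theorem 6.8

By Lemma A.4 and (G1), both $(Z,\theta^*)$ and an exact posterior draw $(\tau,\theta)$ lie in $\Gamma\mathcal N(C\epsilon)$ w.h.p. Hence, for some constant $C_2$, an exact draw satisfies w.h.p.
$$\max_i|Z_i-O\tau_i|\le C_2\epsilon\quad\text{for some }O\in\Gamma_n.\tag{B.8}$$
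The algorithm's output is conditionally independent of $Z$ given $G$. It therefore satisfies (B.8) with probability at least $1/3$.

Tile the plane with squares of side $C_3\epsilon$. Choose $C_3$ so that, conditional on $Z_i$ lying in a given square contained in $\Omega$, every disc of radius $C_2\epsilon$ has probability at most $1/2$. Let $\mathcal A$ be the event that (B.8) holds and at least $n/2$ of the $Z_i$ lie in squares contained in $\Omega$. Then $\mathbb P(\mathcal A)\ge1/4$.

Let $\mathbb Q$ be the experiment in which edge probabilities are computed from the centres of the squares containing the $Z_i$. Under $\mathbb Q$, the output is independent of $Z$ given these squares. So $\mathbb Q(\mathcal A)\le|\Gamma_n|2^{-n/2}$.

Edge probabilities in the two experiments differ by $O(\epsilon)$ and are bounded away from $0$ and $1$. Let $m$ be the expected number of distinct entries read under $\mathbb P$. By the chain rule, the relative entropy between the two joint laws of $(Z,\theta^*)$, the entries read and the output is at most $C\epsilon^2m$. Data processing for the event $\mathcal A$ gives
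$$C\epsilon^2m\ge\tfrac14\log\big(2^{n/2}/|\Gamma_n|\big)-\log2\ge cn.$$
Therefore $m\ge cn/\epsilon^2=cn^2/\ell^4$. ∎
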